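# A Sharp Condition on the Rank Weights for Global Convergence of the Full-Covariance IGO Flow on the Ellipsoid Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact flow of information-geometric optimization (IGO) with Gaussian mutations and a full covariance matrix is analyzed on definite quadratic functions in dimension $N\ge2$. The rank weights may be any non-increasing, non-constant, square integrable function, and the learning rate of the mean is at least that of the covariance matrix. It is proven that the flow converges to the optimizer from every initial state if and only if the weights do not shrink the variance on a linear function. Convergence is then exponentially fast, also in the borderline case. For truncation selection the condition is a truncation ratio of at most $1/2$. For these ratios and for Arnold's optimal weights, the covariance matrix becomes proportional to the inverse Hessian, and the exact asymptotic rate is obtained. The same holds in high dimension for every bounded weight function that expands the variance on a linear function. In every dimension, however, there are monotone weights that converge globally and yet fail to learn the inverse Hessian from an open set of initial states.

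**Keywords**

Convergence Analysis, Covariance Matrix Adaptation, Evolution Strategies, Information Geometry, Rank-Based Selection

## 1 Introduction

Natural evolution strategies (Wierstra et al. (2008)) and the rank-$\mu$ update of the CMA-ES can be regarded as discretizations of one differential equation, the IGO flow of Ollivier et al. (2017). Selection enters this equation through a weight function of the rank. A basic question is which weight functions make the flow solve a quadratic problem.

For isotropic mutations, convergence was established by Glasmachers (2012) and Akimoto et al. (2012). The latter assume Lipschitz weights for which a number $\varkappa$, the growth rate of the variance on a linear function, is positive. The full covariance matrix was treated by Beyer (2014). His Theorem 3 states that, with the optimal weights of Arnold (2006), the covariance matrix becomes proportional to the inverse Hessian and the optimizer is approached at the rate $\sqrt{2/N}$. He obtains a similar result for the truncation ratio $\vartheta=1/2$. Both results assume normally distributed fitness values. A definite quadratic function is bounded on one side, so they describe an approximation of the rank-based flow. Beyer leaves open the admissible range of $\vartheta$, the effect of other utility functions, and the case of different learning rates.

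Kimura and Akimoto (2026) analyze the exact full-covariance dynamics in discrete time. For $\vartheta<1/2$ and sufficiently small learning rates they prove convergence of the mean, assuming that the condition number of the covariance matrix is bounded sufficiently often. They identify the control of the matrix shape as the remaining obstacle. Unconditional results are known for other models. These include a utility based on the volume of level sets (Akimoto (2012)), a strategy that estimates curvature directly (Glasmachers and Krause (2022)), and a stochastic CMA-ES with step-size control and suitable parameters (Gissler (2024)).

This paper settles the convergence question for the exact flow on the ellipsoid model, with $N\geq2$ and a mean that learns at least as fast as the covariance matrix. Among all monotone, non-constant, square integrable weights, global convergence holds precisely when $\varkappa\ge0$ (Theorem 1). The borderline $\varkappa=0$ contains both of Beyer's cases. The shape of the matrix is controlled by a new quantity that cannot increase under any monotone weights. Theorem 2 gives the exact asymptotic dynamics for a class of weights containing Arnold's weights and all ratios $\vartheta\le1/2$. Theorem 3 shows that convergence does not imply learning of the Hessian.

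Sect. 2 sets up the flow and brings it into a convenient form. Sect. 3 derives the convergence criterion, and Sect. 4 deals with the limit of the covariance matrix. Conclusions follow in Sect. 5. Two technical proofs are given in the appendices.

## 2 The Exact Rank-Based Flow in Brief

### 2.1 Weights and Differential Equations

The function to be maximized is
$$f(x)=a^Tx-x^TQx,\qquad x\in\mathbb R^N,\quad N\ge2,$$
with $Q$ symmetric and positive definite. Its optimizer is $\hat x=\frac12Q^{-1}a$. Offspring are sampled as $X\sim\mathcal N(\bar x,C)$ with $C$ positive definite, and $z:=\bar x-\hat x$.

The rank of a point $x$ is $\Pr[f(X)\ge f(x)]$, so small ranks are good. A function $w:(0,1)\to\mathbb R$ is called *admissible* if it is non-increasing, non-constant, and square integrable. Let $W$ be the value of $w$ at the rank of $X$. The flow is
$$\frac{d\bar x}{dt}=\eta\,\mathrm E[W(X-\bar x)],\qquad \frac{dC}{dt}=\mathrm E\big[W\big((X-\bar x)(X-\bar x)^T-C\big)\big].\tag{1}$$
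Here $\eta\ge1$ is the ratio of the two learning rates. The IGO flow proper has $\eta=1$.

Let $Z\sim\mathcal N(0,I)$, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\xi_q:=\Phi^{-1}(q)$. The decisive number is
$$\varkappa:=\mathrm E\big[w(\Phi(Z_1))(Z_1^2-1)\big].\tag{2}$$
Truncation selection, $w=\vartheta^{-1}\mathbf 1_{(0,\vartheta]}$, has $\varkappa=-\xi_\vartheta\phi(\xi_\vartheta)/\vartheta$. Arnold's weights, $w=-\Phi^{-1}$, have $\varkappa=0$.

Every admissible $w$ is a mixture of truncations. Let $\nu:=-dw$ and $\bar q:=\min(q,1-q)$. Monotonicity and square integrability give $|w(q)|=O(\bar q^{-1/2})$. Hence, almost everywhere,
$$w=\text{const}+\int\big(\mathbf 1_{(0,q]}-q\big)\,\nu(dq),\qquad\text{with}\quad\int\bar q^{3/4}\,\nu(dq)<\infty.\tag{3}$$
The right-hand side of (1) is linear in $w$ and unaffected by constants. It therefore suffices to prove relations that are linear in $w$ for $w=\mathbf 1_{(0,q]}$ and to integrate them. With $\alpha_j:=\int\xi_q^j\phi(\xi_q)\,\nu(dq)$ one has $\alpha_0>0$ and $\varkappa=-\alpha_1$.

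### 2.2 The Standard Form

Put $m:=Q^{1/2}z$, $A:=Q^{1/2}CQ^{1/2}$, and $g:=A^{1/2}m$. In these coordinates $X=m+A^{1/2}Z$, and the offspring are ranked by the loss
$$Y=\tfrac12|X|^2=\tfrac12|m|^2+g^TZ+\tfrac12Z^TAZ.$$
Its variance is $\sigma^2=|g|^2+\frac12\|A\|^2$, where $\|\cdot\|$ is the Frobenius norm. Let $F$, $p$, and $s_q$ be the distribution function, density, and $q$-quantile of $Y$. Then $W=w(F(Y))$, and (1) becomes
$$\dot m=\eta A^{1/2}v,\quad \dot A=A^{1/2}MA^{1/2},\qquad v:=\mathrm E[WZ],\quad M:=\mathrm E[W(ZZ^T-I)].\tag{4}$$

The quantities $v$ and $M$ depend only on the pair $(g,A)$ and do not change when the pair is multiplied by a positive number. They are defined for every pair $(g,A)\neq0$ with $A$ positive semidefinite. By the Cauchy–Schwarz inequality they are bounded. The *normalized state* $(m/\|A\|^{1/2},A/\|A\|)$ obeys an autonomous equation.

Three further quantities are needed:
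$$h:=A^{-1}m,\qquad \rho:=m^Th=z^TC^{-1}z,\qquad L^2:=|m|^2|h|^2-\rho^2.$$
Thus $\rho$ is the squared Mahalanobis distance to the optimizer, and $L\geq0$ is the area spanned by $m$ and $h$. Both depend only on the normalized state. One has $L=0$ exactly if $m$ vanishes or is an eigenvector of $A$. For $m\ne0$ define the unit vector $u:=A^{-1/2}m/\sqrt\rho$. Then (4) yields
$$\frac{d}{dt}\ln\|A\|=\frac{\mathrm{Tr}[A^2M]}{\|A\|^2},\qquad \frac{d}{dt}\ln|m|^2=\frac{2\eta\,g^Tv}{|m|^2},\qquad \frac{\dot\rho}{\rho}=\frac{2\eta\,u^Tv}{\sqrt\rho}-u^TMu.\tag{5}$$

### 2.3 The Flow in the Eigenbasis

Use an orthonormal eigenbasis of $A$ with eigenvalues $c_i$, and put $\tau_i:=1/(1+\lambda c_i)$. The Laplace transform of $p$ is
$$\hat p(\lambda)=\prod_i\tau_i^{1/2}\exp\big(-\tfrac12\lambda m_i^2\tau_i\big).\tag{6}$$
Under the density $e^{-\lambda Y}/\hat p(\lambda)$, the variables $X_i-m_i$ are independent and normal, with means $-\lambda c_i\tau_im_i$ and variances $c_i\tau_i$.

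Let $r(\lambda)$ be a rational function that is bounded at infinity and has only negative real poles. Then $r\hat p$ is the Laplace transform of a continuous function on $(0,\infty)$. Its value at $s$ is denoted by $[r]$. Write $r\succeq0$ if $[r]\ge0$ for all $s>0$. Clearly $1\succeq0$, and two rules hold.

* **(R1)** If $r\succeq0$ and $b>0$, then $r/(\lambda+b)\succeq0$. The division is a convolution with $e^{-bs}$.
* **(R2)** For every vector $y$, $\ \sum_iy_i^2c_i\tau_i+\lambda^2\big(\sum_iy_ic_i\tau_im_i\big)^2\succeq0$. Multiplied by $\hat p$, this expression is $\mathrm E[(y^T(X-m))^2e^{-\lambda Y}]$, the transform of a nonnegative measure.

For a polynomial $T$, the function $s\mapsto\mathrm E[T\mathbf 1_{Y\le s}]$ has the transform $\mathrm E[Te^{-\lambda Y}]/\lambda$. Inserting the means and variances above, one obtains
$$\boxed{\dot m_i=-\eta G_im_i,\qquad \dot A_{ij}=-\delta_{ij}c_iG_i+H_{ij}m_im_j.}\tag{7}$$
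For $w=\mathbf 1_{(0,q]}$ the coefficients are
$$G_i=c_i[\tau_i]=F-F_i,\qquad H_{ij}=c_ic_j[\lambda\tau_i\tau_j]=F-F_i-F_j+F_{ij},\tag{8}$$
evaluated at $s=s_q$. Here $F_i$ and $F_{ij}$ are the distribution functions of $Y+c_i\mathcal E$ and $Y+c_i\mathcal E+c_j\mathcal E'$, where $\mathcal E,\mathcal E'$ are independent standard exponential variables. For general $w$, (8) is integrated against $\nu$.

With $d_i:=m_i^2/c_i$, so that $\rho=\sum_i d_i$, it follows from (7) that
$$\dot h_i=-h_i\Big((\eta-1)G_i+\sum_jH_{ij}d_j\Big),\qquad \dot\rho=-(2\eta-1)\sum_iG_id_i-\sum_{i,j}H_{ij}d_id_j.\tag{9}$$

Below, $k$ and $K$ denote positive constants whose values may change.

**Lemma 1 (Regularity).** *Let $w$ be admissible.*

*(a) The vector field (4) is continuously differentiable, and its solutions exist for all $t\ge0$.*

*(b) $v$ and $M$ are continuous on the set of pairs $(g,A)\ne0$ with $A$ positive semidefinite.*

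*(c) There is a bounded non-decreasing function $\omega$ with $\omega(0+)=0$, depending only on $w$ and $N$, such that $0<G_j\le\omega(c_j/\sigma)$ and $|H_{ij}|\le\omega(c_j/\sigma)$.*

*(d) $G_i\geq G_j$ whenever $c_i\ge c_j$. On every compact set of states with $A$ positive definite, $G_j\ge k$ and $G_i-G_j\ge k\ln(c_i/c_j)$ for $c_i\ge c_j$.*

*Proof.* See Appendix A. □

Part (c) will be used through the following consequence. For numbers $\pi_j\ge0$ with bounded sum,
$$\sum_j\pi_jc_j/\sigma\to0\quad\Longrightarrow\quad\sum_j\pi_j\,\omega(c_j/\sigma)\to0.\tag{10}$$

The main external tool is the inequality of Ehrhard (1983). It states that $\Phi^{-1}(\Pr[Z\in(1-\theta)K_0+\theta K_1])$ is a concave function of $\theta\in[0,1]$ for convex sets $K_0,K_1$. Applied to the sublevel sets of $Y$, it shows that $\Xi:=\Phi^{-1}\circ F$ is concave. Since $\Xi(Y)$ is standard normal, Jensen's inequality gives $\Xi(\mathrm E[Y])\ge0$. That is, the median is at most the mean (Kwapień (1994)). The tangent at $s_q$ gives $0\le\xi_q+\Xi'(s_q)(\mathrm E[Y]-s_q)$. Because $p=\phi(\Xi)\,\Xi'$, one has
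$$s_{1/2}\le\mathrm E[Y],\qquad(\mathrm E[Y]-s_q)\,p(s_q)\ge-\xi_q\phi(\xi_q).\tag{11}$$

## 3 On the Convergence of the Flow for Arbitrary Monotone Weights

### 3.1 A Quantity That Cannot Increase

Under the normality assumption and Arnold's weights, the vector $h$ is conserved (Beyer (2014), Lemma 1). According to (9), the exact flow has no such conservation law in general. The following statement takes its place.

**Lemma 2 (Monotonicity of $L$).** *For every admissible $w$,*
$$\frac{dL^2}{dt}\le-2L^2\min_iG_i.\tag{12}$$

*Proof.* Let $m\ne0$, since otherwise $m$ and $L$ remain zero. One has $L^2=\sum_{i<j}m_i^2m_j^2(c_i^{-1}-c_j^{-1})^2$. The part of (7) proportional to $\eta-1$ shrinks every $|m_i|$ and leaves $A$ fixed, so it cannot increase $L$. Thus assume $\eta=1$. It suffices to show $\frac{d}{dt}L^2\le-2L^2\sum_iG_id_i/\rho$. This inequality is linear in $w$, so let $w=\mathbf 1_{(0,q]}$.

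Put $S_n:=\sum_im_i^2c_i^n\tau_i$. From (7) and (9),
$$\frac{d|m|^2}{dt}=-2[S_1],\qquad\frac{d|h|^2}{dt}=-2[\lambda S_{-1}S_0],\qquad\dot\rho=-[S_0+\lambda S_0^2].$$
Therefore $\frac{d}{dt}L^2=-2[D]$, where
$$D=|h|^2S_1-\rho S_0+\lambda S_0\big(|m|^2S_{-1}-\rho S_0\big).$$

Define $R:=\rho S_1/S_0-|m|^2$. The identities $S_0+\lambda S_1=|m|^2$ and $S_{-1}+\lambda S_0=\rho$ imply
$$\lambda RS_0=|m|^2S_{-1}-\rho S_0.\tag{13}$$
Inserting (13) and $|h|^2=(L^2+\rho^2)/|m|^2$ into $D$ gives
$$D=\frac{L^2S_1+\rho RS_0}{|m|^2}+\lambda^2RS_0^2.$$
By (13), $\rho RS_0=|m|^2RS_{-1}-\lambda R^2S_0$. By the definition of $R$, $S_1=(|m|^2+R)S_0/\rho$. Hence
$$D=\frac{L^2}{\rho}S_0+R\big(S_{-1}+\lambda^2S_0^2\big)+\frac{RS_0}{|m|^2}\Big(\frac{L^2}{\rho}-\lambda R\Big).\tag{14}$$

Now consider the partial fractions of $R$. The function $S_0$ has simple negative poles with positive residues. Its zeros $-b_l$ are simple and lie one between each pair of consecutive poles. At these zeros $S_0'<0$ and $S_1=-|m|^2/b_l<0$. Since $S_1$ has the same simple poles as $S_0$, the only poles of $R$ are the $-b_l$, and their residues $r_l$ are positive. By (13), $\lambda R\to L^2/\rho$ as $\lambda\to\infty$. Consequently,
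$$R=\sum_l\frac{r_l}{\lambda+b_l},\qquad\frac{L^2}{\rho}-\lambda R=\sum_l\frac{r_lb_l}{\lambda+b_l}.$$

The last term of (14) is thus $\succeq0$ by (R1). The middle term is $\succeq0$ by (R1) and by (R2) with $y=h$. Therefore $[D]\ge L^2[S_0]/\rho=L^2\sum_iG_id_i/\rho$. □

### 3.2 The Flow Far From the Optimizer

Bounded $L$ restricts the states with large $\rho$. Put $c_*:=u^TAu=|m|^2/\rho$. Then
$$g=\sqrt\rho\,Au,\qquad |h-m/c_*|=\frac{L}{|m|},\qquad Au-c_*u=-\frac{c_*}{\sqrt\rho}A^{1/2}\big(h-m/c_*\big).$$
It follows that $|Au-c_*u|\le L\sqrt{c_*\|A\|}/\rho$, and therefore
$$|Au-c_*u|\le\frac{L\|A\|}{\rho},\qquad|g-\sqrt\rho\,c_*u|\le\frac{L\|A\|}{\sqrt\rho},\qquad\frac{|g|^2}{|m|^2}\le c_*+\frac{L^2\|A\|}{\rho^2}.\tag{15}$$

Consider states with $\|A\|=1$, $L$ bounded, and $\rho\to\infty$. If $g$ stays bounded, then $Au\to0$. By (15), $(g,A)$ then accumulates only at *paraboloid pairs*
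$$(bu,A)\quad\text{with}\quad b\ge0,\quad|u|=1,\quad\|A\|=1,\quad Au=0.$$
If $|g|\to\infty$, the loss is nearly linear. These two situations are treated in turn.

**Lemma 3 (The paraboloid case).** *For every admissible $w$ and every paraboloid pair, $\mathrm{Tr}[A^2M]<0$. If $\varkappa\ge0$, there is a $\beta\in(0,1)$ such that $\mathrm{Tr}[A^2M]<(1+\beta)\,u^TMu$ for all paraboloid pairs.*

*Proof.* Up to a constant, $Y=bZ_1+\frac12\sum_{j\ge2}c_jZ_j^2$ with $\sum_j c_j^2=1$. Let $w=\mathbf 1_{(0,q]}$. Weighting with $Z_j^2$ turns a $\chi^2_1$ variable into a $\chi^2_3$ variable. So $M_{jj}=F_j-F$ at $s_q$, which is negative if $c_j>0$. This proves the first claim.

Let $b>0$, and let $p_j$ be the density of $Y+c_j\mathcal E$. Then $F-F_j=c_jp_j$, so $M_{jj}=-c_jp_j$ and $p_j'=p'-c_jp_j''$. Also $M_{11}=b^2p'$. Differentiating $\hat p=e^{b^2\lambda^2/2}\prod_j\tau_j^{1/2}$ shows that
$$(\mathrm E[Y]-s)\,p=b^2p'+\tfrac12\sum_jc_j^2p_j'=\big(b^2+\tfrac12\big)p'-\tfrac12\sum_jc_j^3p_j''.$$
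Each $p_j$ is a mixture of normal densities of variance $b^2$. Since $\phi''\ge-\phi$, this gives $b^2p_j''\ge-p_j$. Multiply the last display by $2b^2$, apply (11), and integrate against $\nu$. The result is
$$(1+2b^2)\,u^TMu\ge2b^2\varkappa+\mathrm{Tr}[A^2M].\tag{16}$$

For $\varkappa\geq0$ it follows that $u^TMu>\mathrm{Tr}[A^2M]$. This also holds for $b=0$, where $u^TMu=0$. By compactness, a small $\beta$ works for all $b\le1$. For $b\ge1$, (16) gives $(1+\beta)u^TMu\ge\frac23\mathrm{Tr}[A^2M]$, so every $\beta<1$ works. □

**Lemma 4 (The nearly linear case).** *Let $w$ be admissible. Let $|e|=1$, $\Pi:=I-ee^T$, and let $A$ be positive semidefinite with $\|A\|=1$. As $\varepsilon\to0$, uniformly in $e$ and $A$, the pair $(e,\varepsilon A)$ has $v=-\alpha_0e+o(1)$ and*
$$M=\varkappa\,ee^T-\varepsilon\alpha_0\,\Pi A\Pi-\varepsilon\alpha_2\big(ee^TA\Pi+\Pi Aee^T\big)+o(\varepsilon).$$

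*Proof.* See Appendix B. □

### 3.3 Bounding the Mahalanobis Distance

Let $\varkappa\ge0$, take $\beta$ from Lemma 3, and define for $m\ne0$
$$V:=\ln\big(\|A\|\,|h|^2\big)-(1-\beta)\ln(1+\rho).$$
This is a function of the normalized state. Since $\|A\||h|^2\ge h^TAh=\rho$, an upper bound on $V$ yields an upper bound on $\rho$.

**Lemma 5 (Negative drift of $V$).** *Let $\varkappa\ge0$. For every $L_0\geq 0$ there is a $V_0$ such that $\dot V<0$ at all states with $L\le L_0$ and $V\ge V_0$.*

*Proof.* Otherwise there is a sequence of states with $\|A\|=1$, $L\le L_0$, $V\to\infty$, and $\dot V\ge0$. Pass to a subsequence along which $A$ and $u$ converge and one of three cases holds. Note that $\sigma^2\ge\frac12$.

*Case 1: $\rho$ is bounded.* Then $|h|\to\infty$ and $|m|^2=(L^2+\rho^2)/|h|^2\to0$. So $g\to0$ and $\min_i c_i\le|m|/|h|\to0$. The limit of $(g,A)$ is a paraboloid pair with $b=0$.

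Since $\sum_j d_jc_j=|m|^2\to0$, (10) gives $\sum_jd_j\omega(c_j/\sigma)\to0$. By (9), $\dot\rho\to0$ and $\limsup\frac{d}{dt}\ln|h|^2\le0$. Hence $\limsup\dot V\le\lim\mathrm{Tr}[A^2M]<0$ by (5) and Lemma 3.

In the other two cases $\rho\to\infty$. Writing $|h|^2=(L^2+\rho^2)/|m|^2$ and using Lemma 2, one gets
$$\dot V\le\mathrm{Tr}[A^2M]-\frac{d}{dt}\ln|m|^2+\big(1+\beta+o(1)\big)\frac{\dot\rho}{\rho}.\tag{17}$$

*Case 2: $\rho\to\infty$ and $g$ converges.* The limit is a paraboloid pair, and $c_*\to0$. By (15), $\sum_i c_im_i^2/|m|^2=|g|^2/|m|^2\to0$. So (7) and (10) give $\frac{d}{dt}\ln|m|^2\to0$. By (5), the right-hand side of (17) tends to $\mathrm{Tr}[A^2M]-(1+\beta)u^TMu$. This is negative by Lemma 3.

*Case 3: $\rho\to\infty$ and $\varepsilon:=1/|g|\to0$.* Put $e:=g/|g|$ and $c:=\lim c_*\in[0,1]$. By (15), $e-u\to0$ and $|g|/(\sqrt\rho\,c_*)\to1$, and in the limit $Au=cu$. Thus $\rho^{-1/2}$ and $|g|/|m|^2$ are both equal to $\varepsilon(c+o(1))$. By (5) and Lemma 4,
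$$\frac{d}{dt}\ln|m|^2=-2\eta\alpha_0c\,\varepsilon+o(\varepsilon),\qquad\frac{\dot\rho}{\rho}=-2\eta\alpha_0c\,\varepsilon-u^TMu+o(\varepsilon).$$
If $\varkappa>0$, then $M\to\varkappa uu^T$, and $\limsup\dot V\le\varkappa(c^2-1-\beta)<0$.

If $\varkappa=0$, then $\Pi Ae\to0$ implies $M=-\varepsilon\alpha_0\Pi A\Pi+o(\varepsilon)$ and $u^TMu=o(\varepsilon)$. With $A$ now denoting the limit matrix,
$$\limsup\dot V/\varepsilon\le-\alpha_0\big(\mathrm{Tr}[A^3]-c^3+2\eta\beta c\big).$$
The bracket is positive: $\mathrm{Tr}[A^3]\ge c^3$ always, and $\mathrm{Tr}[A^3]>0$ covers $c=0$.

Each case contradicts $\dot V\ge0$. □

### 3.4 The Convergence Criterion

**Theorem 1 (Criterion for global convergence).** *Consider the flow (1) with $N\ge2$, $\eta\ge1$, and admissible $w$.*

*(i) If $\varkappa\ge0$, there is a $\delta>0$, depending only on $w$, $N$, and $\eta$, such that for every $Q$ and every initial state*
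$$\boxed{z(t)^TQz(t)+\mathrm{Tr}[QC(t)]=O(e^{-\delta t}).}$$
*Along each trajectory, $z^TC^{-1}z$ and the condition number of $Q^{1/2}CQ^{1/2}$ remain bounded.*

*(ii) If $\varkappa<0$, there is a nonempty open set of initial states from which $C(t)$ tends to zero exponentially fast and $\bar x(t)$ converges to a point different from $\hat x$.*

*Proof.* (i) By Lemmas 2 and 5, $V$ is bounded above along the trajectory, so $\rho$ is bounded. This is trivial if $m=0$.

The expected loss is $J:=\frac12(|m|^2+\mathrm{Tr}[A])$, and $J\le(\rho+N)\sigma$. Its decrease follows from a correlation argument as in Akimoto et al. (2012) and Kimura and Akimoto (2026). Since $g^Tv=-\sum_i G_im_i^2\le0$,
$$\dot J\le g^Tv+\tfrac12\mathrm{Tr}[AM]=\mathrm{Cov}(W,Y).$$
This covariance is negative, because $W$ is a non-constant, non-increasing function of $Y$. By Lemma 1(b) and compactness of the set of pairs with $\sigma=1$, it is at most $-k\sigma$, where $k=k(w,N)$. Therefore
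$$\frac{d}{dt}\ln J\le-\frac{k}{\rho+N}.\tag{18}$$

The right derivative of the smallest eigenvalue $c_{\min}$ equals a diagonal entry $\dot A_{ii}$ in a suitable eigenbasis. By (7), $\ln c_{\min}$ thus decreases at a rate of at most
$$(1+\rho)\,\omega(c_{\min}/\sigma)\le(1+\rho)\,\omega\big((\rho+N)c_{\min}/J\big).$$
Comparison with (18) shows that $J/c_{\min}$ decreases whenever it is large. So it is bounded. As $c_{\max}\le2J$, the condition number is bounded as well.

The normalized state therefore stays in a compact set of nondegenerate states. Its set $\Omega$ of accumulation points is compact and invariant in both time directions. By (12) and Lemma 1(d), $L=0$ on $\Omega$. If $m$ does not vanish on all of $\Omega$, then $V$ attains a maximum on $\Omega$, and $\dot V=0$ there. This maximum is below the $V_0$ belonging to $L_0=0$. Hence $\rho$ is eventually bounded by a constant depending only on $w$, $N$, and $\eta$. Now (18) gives the rate $\delta$.

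(ii) From (4), $\frac{d}{dt}|g|^2=g^TMg+2\eta\,g^TAv$. By Lemma 1(b), there is an $\varepsilon_0>0$ such that $\frac{d}{dt}\ln|g|\le\varkappa/4$ whenever $\|A\|\le\varepsilon_0|g|$. Put
$$U:=\max\big(|g|,\|A\|/\varepsilon_0\big),\qquad\mathcal T:=\{L<1,\ U<\delta_0|m|^2\}.$$
The set $\mathcal T$ is open. It contains every state with $m\neq 0$ and $A$ a sufficiently small multiple of $I$.

Consider states with $L\le1$ and $U\le\delta_0|m|^2$. They satisfy
$$\rho\ge|m|^2/\|A\|\ge1/(\varepsilon_0\delta_0).\tag{19}$$
Suppose in addition that $\|A\|\ge\varepsilon_0|g|$. As $\delta_0\to0$, the pairs $(g,A)/\|A\|$ accumulate only in the compact set of paraboloid pairs with $b\le1/\varepsilon_0$. On this set $\mathrm{Tr}[A^2M]<0$.

Hence there are $k_0>0$ and $\delta_0>0$ with the following property. At all states with $L\le1$ and $U\le\delta_0|m|^2$, each term attaining the maximum in $U$ has logarithmic derivative at most $-2k_0$, and
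$$\Big|\frac{d}{dt}\ln|m|^2\Big|\le\frac{KU}{|m|^2}\le k_0.$$
Together with Lemma 2, this shows that $\mathcal T$ is forward invariant and that $U/|m|^2\le\delta_0e^{-k_0t}$ in it. So $\ln|m|^2$ has a finite limit, and $A\to0$ exponentially fast. By (4), $\dot m$ is integrable. Thus $m$ converges to a nonzero vector. □

### 3.5 Discussion

The criterion depends on neither $N$, $Q$, nor $\eta$. For truncation selection it reads $\vartheta\le1/2$, which determines the range left open by Beyer (2014). In the borderline case $\varkappa=0$ the covariance matrix does not grow on a linear function, so the linear approximation decides nothing. Convergence is then due to the curvature terms in Lemmas 3 and 4.

Theorem 1 also covers the averaged dynamics of a finite population of size $n$ with rank weights $w_1\ge\dots\ge w_n$, not all equal. Its expected update is (1) with the admissible polynomial
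$$w(q)=n\sum_iw_i\binom{n-1}{i-1}q^{i-1}(1-q)^{n-i},$$
see Akimoto et al. (2012), Remark 2. The criterion becomes $\sum_iw_i(\mathrm E[Z_{i:n}^2]-1)\ge0$, where the $Z_{i:n}$ are standard normal order statistics. This is a statement about the averaged equation, not about the random iterates.

## 4 On Learning the Inverse Hessian

### 4.1 The Possible Limit Shapes

Let $\varkappa\ge0$, and let $\Omega$ be the limit set from the proof of Theorem 1. The following elementary fact will be used repeatedly.

**(B)** A bounded function $\varphi$ on $\mathbb R$ that satisfies $\dot\varphi\le-k\varphi$ wherever $\varphi>0$ is nowhere positive.

Indeed, a positive value would grow without bound in backward time.

Since $L=0$ on $\Omega$, each point of $\Omega$ has an eigenbasis with $m$ along the first axis. By (7) and uniqueness, this form persists along the whole orbit through that point, and
$$\frac{d\ln c_1}{dt}=-G_1+\rho H_{11},\qquad\frac{d\ln c_j}{dt}=-G_j\quad(j\ge2),\qquad\frac{d|m|^2}{dt}=-2\eta G_1|m|^2.\tag{20}$$
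Apply (B) and Lemma 1(d) to $\ln(c_i/c_j)$ for $i,j\ge2$. This gives $c_2=\dots=c_N$.

Suppose now that $c_2\le c_1$ along an orbit in $\Omega$. Then $|m|^2/c_2$ decays at the rate $2\eta G_1-G_2\ge G_1\ge k$, so $m=0$ by (B). Once $m=0$, the argument for $\ln(c_i/c_j)$ includes the index 1. This proves the following lemma.

**Lemma 6 (Limit shapes).** *Let $w$ be admissible with $\varkappa\ge0$. Along each orbit in $\Omega$ there is a fixed orthonormal basis in which $m$ lies on the first axis and $A=\mathrm{diag}(c_1,c_2,\dots,c_2)$. If $c_2\le c_1$ along the whole orbit, then $m=0$ and $c_1=c_2$.*

That is, all globally convergent weights learn the inverse Hessian up to a term of rank one.

### 4.2 The Asymptotic Dynamics

At $m=0$ and $A=I$, symmetry gives $M=-\gamma I$ with
$$\gamma=-\frac1N\,\mathrm E\big[w\big(P_N(\chi_N^2)\big)\,(\chi_N^2-N)\big]>0,\tag{21}$$
where $P_N$ is the distribution function of $\chi^2_N$.

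**Theorem 2 (Exact asymptotic dynamics).** *Consider the flow (1) with $N\ge2$, $\eta\ge1$, and admissible $w$. Suppose that one of the following holds.*

*(a) $w$ is the sum of two non-increasing, square integrable functions, either of which may vanish. The first is constant on $(1/2,1)$, and the second becomes convex when composed with $\Phi$.*

*(b) $w$ is bounded, $\varkappa>0$, and $N\ge N_0$, where $N_0$ depends only on $w$.*

*Then for every initial state there are $c_\infty>0$, $z_\infty\in\mathbb R^N$, and $\delta>0$ such that*
$$\boxed{C(t)=e^{-\gamma t}\big(c_\infty Q^{-1}+O(e^{-\delta t})\big),\qquad z(t)=e^{-\eta\gamma t}\big(z_\infty+O(e^{-\delta t})\big),}\tag{22}$$
*with $z_\infty\ne0$ unless $z(0)=0$. Without (a) or (b), (22) still holds on a nonempty open set of initial states.*

*Proof.* *Step 1: local behavior.* Put $\ell:=\ln(c_{\max}/c_{\min})$. Where $\ell$ and $\rho$ are small, (7), (9), and Lemma 1 give
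$$\dot\rho\le-(k-K\rho)\rho,\qquad\dot\ell\le-k\ell+K\rho,$$
with $\dot\ell$ a right derivative. For a large constant $K'$, the sum $\ell+K'\rho$ therefore decays exponentially once it is small.

By Lemma 1(a), $M=-\gamma I+O(\ell+\sqrt\rho)=-\gamma I+O(e^{-\delta t})$. Since $M_{ii}=-G_i+H_{ii}d_i$, also $G_i=\gamma+O(e^{-\delta t})$. Thus
$$\frac{d}{dt}\ln\det A=\mathrm{Tr}[M]=-N\gamma+O(e^{-\delta t}),\qquad\dot m=-\eta\big(\gamma I+O(e^{-\delta t})\big)m.$$
Integration yields (22) and proves the last sentence of the theorem. It remains to show that, under (a) or (b), $\Omega$ consists of the single state with $m=0$ and $A\propto I$.

*Step 2: reduction to an inequality.* Under (a) one has $\varkappa\ge0$. For the first summand this follows from $\varkappa=-\alpha_1$. For the second, subtract from the convex function its chord through $\pm1$. This leaves (2) unchanged and makes the integrand nonnegative. So Lemma 6 applies under both (a) and (b).

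It will be shown that all states of the form in Lemma 6 with $c_2\ge c_1$ satisfy
$$\rho H_{11}\ge-\chi\,(G_2-G_1),\qquad\chi:=\frac{(N-1)c_2^2}{2\sigma^2}\le1-\frac{c_1^2}{2\sigma^2}.\tag{23}$$
Given (23), Eq. (20) yields $\frac{d}{dt}\ln(c_2/c_1)\le-(1-\chi)(G_2-G_1)$ whenever $c_2>c_1$. By (B) and Lemma 1(d), $c_2\le c_1$ on $\Omega$, and Lemma 6 completes the proof. As (23) is linear in $w$, the two summands in (a) can be treated separately.

*Step 3: weights that are constant on $(1/2,1)$.* Let $w=\mathbf 1_{(0,q]}$ with $q\le1/2$. Differentiating (6) shows that the function $(\mathrm E[Y]-s)[\tau_1]$ has the transform
$$\hat p\,\Big\{\tfrac12\lambda\tau_1\sum_ic_i^2\tau_i+\tfrac12|g|^2\lambda\tau_1^2(1+\tau_1)-c_1\tau_1^2\Big\}.$$
Insert $\tau_i=\tau_1-(c_i-c_1)\lambda\tau_1\tau_i$ and $1+\tau_1=2-c_1\lambda\tau_1$. One obtains
$$\sigma^2[\lambda\tau_1^2]=(\mathrm E[Y]-s)[\tau_1]+c_1\big[\tau_1^2+\tfrac12|g|^2\lambda^2\tau_1^3\big]+\chi\sigma^2(c_2-c_1)[\lambda^2\tau_1^2\tau_2].$$

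At $s=s_q$ the first term is nonnegative by (11). Rule (R2), with $y$ along the first axis, gives $\tau_1+|g|^2\lambda^2\tau_1^2\succeq0$. By (R1), the second term is then nonnegative, and $|g|^2[\lambda^2\tau_1^2\tau_2]\ge-[\tau_1\tau_2]$. Finally, $\rho H_{11}=|g|^2[\lambda\tau_1^2]$ and $(c_2-c_1)[\tau_1\tau_2]=G_2-G_1$. This proves (23).

*Step 4: weights with convex $w\circ\Phi$.* Here $W=\psi(Y)$ with $\psi=(w\circ\Phi)\circ\Xi$. As a non-increasing convex function of a concave function, $\psi$ is convex. By (8),
$$H_{11}=\mathrm E\big[\psi(Y)-\psi(Y+c_1\mathcal E)-\psi(Y+c_1\mathcal E')+\psi(Y+c_1\mathcal E+c_1\mathcal E')\big]\ge0,$$
which implies (23).

*Step 5: high dimension.* Let $w$ satisfy (b). Take any sequence of the states in question with $N\to\infty$, scaled to $\sigma=1$. Then $c_1\le c_2\le\sqrt{2/(N-1)}\to0$. The cumulants of $Y$ of order $n\ge3$ are $O(c_2^{n-2})$. So both $Y-\mathrm E[Y]$ and $\tilde Y:=Y+c_1\mathcal E+c_1\mathcal E'-\mathrm E[Y]$ tend to $\mathcal N(0,1)$ in law.

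By (6), the characteristic function of $\tilde Y$ at $y$ has modulus at most
$$(1+y^2c_1^2)^{-1}(1+y^2c_2^2)^{-(N-1)/4}\exp\Big(-\frac{|g|^2y^2}{2(1+y^2c_1^2)}\Big).$$
For $N\ge9$ this is at most $(1+y^2/9)^{-2}$. If $|g|^2\ge\frac12$, use $c_2\ge c_1$ and $e^{-x}\le(1+x/2)^{-2}$. Otherwise use $Nc_2^2\ge1$ and Bernoulli's inequality.

By Fourier inversion, the derivative of the density of $\tilde Y$ converges uniformly to $\phi'$. Also $s_q-\mathrm E[Y]\to\xi_q$, and $\nu$ is finite. Hence
$$H_{11}/c_1^2=\int[\lambda\tau_1^2]\,\nu(dq)\to\int\phi'(\xi_q)\,\nu(dq)=\varkappa>0.$$
So $H_{11}>0$ at all these states once $N$ is large, which implies (23). □

### 4.3 Convergence Without Learning the Hessian

The rank-one term allowed by Lemma 6 can persist.

**Theorem 3 (Linear convergence without Hessian learning).** *For every $N\ge2$ and $\eta\ge1$ there is a nonnegative admissible $w$ with two jumps and $\varkappa>0$ that has the following property. From a nonempty open set of initial states the flow converges exponentially fast to $\hat x$, but the condition number of $Q^{1/2}C(t)Q^{1/2}$ does not tend to 1.*

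*Proof.* The weight $w_0:=\mathbf 1_{(0,3/4]}$ has $-1<\varkappa(w_0)<0$. Take $\varepsilon_0$, $\delta_0$, $k_0$, $U$, and $\mathcal T$ for this weight from the proof of Theorem 1(ii). For small $q$ and $\xi:=\xi_q<0$ put
$$w:=w_0+\frac{\mathbf 1_{(0,q]}}{|\xi|\phi(\xi)}.$$
Then $\varkappa=\varkappa(w_0)+1>0$, so Theorem 1(i) applies.

By (8) and $q\le\phi(\xi)/|\xi|$, the added term contributes an amount in $[0,\xi^{-2}]$ to each $G_i$, and at most $\xi^{-2}$ in modulus to each $H_{ij}$. By (7), its contributions are therefore at most

* $\xi^{-2}|m|^4$ to $\frac{d}{dt}|g|^2$,
* $2\xi^{-2}|g|^2$ to $\frac{d}{dt}\|A\|^2$,
* $2\eta\xi^{-2}$ to $-\frac{d}{dt}\ln|m|^2$.

Consider a state with $L\le1$ and $U=\delta_0|m|^2$. Each term attaining the maximum in $U$, divided by $|m|^2$, has logarithmic derivative at most
$$-k_0+\xi^{-2}\big(\delta_0^{-2}+\varepsilon_0^{-2}+2\eta\big).$$
This is negative for small $q$. Lemma 2 holds for $w$ as well, so $\mathcal T$ remains forward invariant. By (19), $\rho$ stays bounded away from zero on trajectories starting in $\mathcal T$. If the condition number tended to 1, then $c_1=c_2$ on $\Omega$. Lemma 6 would then give $\rho\to0$, a contradiction. □

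### 4.4 Discussion

Condition (a) of Theorem 2 covers Arnold's weights and truncation with $\vartheta\le1/2$. It also covers the large-population form $\vartheta^{-1}\max(0,\ln(\vartheta/q))$ of the logarithmic weights of Hansen (2006) with $\vartheta\le1/2$. For $\vartheta>1/2$, Theorems 1 and 2 show that linear and premature convergence each occur on an open set.

The Cauchy–Schwarz inequality in (21) gives $\gamma\le\sqrt{2\,\mathrm{Var}[W]/N}$, in line with the speed bound of Ollivier et al. (2017). Equality requires $w$ to be an affine function of $P_N^{-1}$. For Arnold's weights the true rate is therefore strictly below $\sqrt{2/N}$ in every dimension.

As $N\to\infty$, the standardized $\chi_N^2$ quantile function converges to $\Phi^{-1}$ in mean square, so $\gamma\sqrt{N/2}\to\alpha_0$. For Arnold's weights $\alpha_0=1$, and Beyer's rate is recovered as the leading term. For truncation selection, (21) becomes
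$$\gamma=\frac2\vartheta\,P_{N+2}'\big(P_N^{-1}(\vartheta)\big).$$
For $N=2$ and $\vartheta=1/2$ this is $\ln2\approx0.69$, whereas the normal approximation gives $2/\sqrt{\pi N}\approx0.80$.

## 5 Conclusions

On the ellipsoid model with $N\ge2$ and $\eta\ge1$, global convergence of the exact full-covariance flow with admissible weights is decided by the sign of the single number $\varkappa$. No assumption on the fitness distribution or on the condition number is needed. The shape of the covariance matrix is controlled by the area $L$, which no monotone weighting can increase.

Learning the inverse Hessian is a separate property. It holds from every initial state for Arnold's weights, for all monotone weights confined to the better half of the population, and for each bounded weight with $\varkappa>0$ in sufficiently high dimension. It can fail for other globally convergent weights, though only by a term of rank one.

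Several questions remain. The weights that learn the Hessian in a given dimension have not been characterized completely. The constants in Theorem 1 come from compactness arguments and give no explicit bound on the transient phase. Lemma 2 relies on the quadratic form of $f$, and sampling noise and finite time steps lie outside the model considered here.

## References

Akimoto, Y. (2012). Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. In *GECCO 2012*, pages 1293–1300. ACM.

Akimoto, Y., Auger, A., and Hansen, N. (2012). Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. In *PPSN XII*, pages 42–51. Springer.

Arnold, D. (2006). Weighted multirecombination evolution strategies. *Theoretical Computer Science*, 361:18–37.

Beyer, H.-G. (2014). Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. *Evolutionary Computation*, 22(4):679–709. Revised version 2020.

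Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301.

Gissler, A. (2024). *Linear convergence of evolution strategies with covariance matrix adaptation*. PhD thesis, Institut Polytechnique de Paris.

Glasmachers, T. (2012). Convergence of the IGO-flow of isotropic Gaussian distributions on convex quadratic problems. In *PPSN XII*, pages 1–10. Springer.

Glasmachers, T. and Krause, O. (2022). Convergence analysis of the Hessian estimation evolution strategy. *Evolutionary Computation*, 30(1):27–50.

Hansen, N. (2006). The CMA evolution strategy: A comparing review. In *Towards a New Evolutionary Computation*, pages 75–102. Springer.

Kimura, R. and Akimoto, Y. (2026). Beyond IGO-flow: Toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, pages 271–272. Birkhäuser.

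Ollivier, Y., Arnold, L., Auger, A., and Hansen, N. (2017). Information-geometric optimization algorithms: A unifying picture via invariance principles. *Journal of Machine Learning Research*, 18(18):1–65.

Wierstra, D., Schaul, T., Peters, J., and Schmidhuber, J. (2008). Natural evolution strategies. In *CEC 2008*, pages 3381–3387. IEEE.

## A Proof of Lemma 1

(a) Let $T(X)$ be a fixed polynomial of degree at most two. Since $p>0$ on $(0,\infty)$, the quantile $s_q$ is a smooth function of the state. Let $\Lambda$ be the derivative of the log-density of $X$ with respect to one component of $(m,A)$. The corresponding derivative of $s_q$ is $-\mathrm E[\mathbf 1_{Y\le s_q}\Lambda]/p(s_q)$. Hence the derivative of $\mathrm E[T(\mathbf 1_{Y\le s_q}-q)]$ is
$$\mathrm E\big[(\mathbf 1_{Y\le s_q}-q)\big(T-\mathrm E[T\mid Y=s_q]\big)\Lambda\big].$$
Locally uniformly in the state, $|\mathrm E[T\mid Y=s_q]|\le K(1+s_q)\le K\ln(1/\bar q)$. By Hölder's inequality the derivative is thus $O(\bar q^{3/4})$, and (3) allows differentiation under the $\nu$-integral.

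Since $M$ is bounded, $A(t)$ lies between $e^{-Kt}A(0)$ and $e^{Kt}A(0)$. Since $v$ is bounded, $m$ stays bounded on finite time intervals. So solutions exist for all $t\ge0$.

(b) The variable $g^TZ+\frac12Z^TAZ$ has no atoms. Along a convergent sequence of pairs, the distribution functions therefore converge uniformly, and the ranks converge pointwise. Each rank is uniform on $(0,1)$. Approximating $w$ in mean square by bounded continuous functions shows that $W$ converges in mean square. So $v$ and $M$ converge.

(c) The variable $\Gamma_i:=X_i^2/(2c_i)$ is Gamma distributed with shape $n_i+\frac12$, where $n_i$ is a Poisson variable. Adding $\mathcal E$ raises the shape by one, which multiplies the joint density of $(n_i,\Gamma_i)$ by $\Gamma_i/(n_i+\frac12)$. Adding two exponentials multiplies it by $\Gamma_i^2/((n_i+\frac12)(n_i+\frac32))$. The fourth moments of these factors are bounded by an absolute constant. Hölder's inequality gives $1-F_{ij}(s_q)\le K(1-q)^{3/4}$.

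Thus $F-F_j$ and $F_i-F_{ij}$, evaluated at $s_q$, lie in $[0,K\bar q^{3/4}]$. Both are also at most $\sup_s\Pr[s-c_j\mathcal E<Y\le s]$. The laws of $(Y-\mathrm E[Y])/\sigma$, with singular $A$ included, form a weakly compact family without atoms. Their distribution functions are therefore equicontinuous, and the supremum tends to zero uniformly as $c_j/\sigma\to0$. Dominated convergence and (3) yield $\omega$. Positivity of $G_j$ is clear from (8).

(d) For truncation, $G_j=c_j[\tau_j]$ and $G_i-G_j=(c_i-c_j)[\tau_i\tau_j]$. The brackets are probability densities that are positive on $(0,\infty)$ and continuous in $s$ and in the parameters. Restricting $\nu$ to a compact subinterval of $(0,1)$ of positive mass gives the uniform bounds. □

## B Proof of Lemma 4

The statement on $v$ follows from Lemma 1(b) and $\mathrm E[Z_1\mathbf 1_{Z_1\le\xi}]=-\phi(\xi)$.

For $M$, let $e$ be the first basis vector. Put $B:=\frac12Z^TAZ$, $Y:=Z_1+\varepsilon B$, $T:=Z_iZ_j-\delta_{ij}$, and $\xi:=\xi_q$. Consider the remainder
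$$\Delta_q:=\mathrm E\big[T(\mathbf 1_{Y\le s_q}-\mathbf 1_{Z_1\le\xi})\big]+\varepsilon\phi(\xi)\,\mathrm{Cov}(T,B\mid Z_1=\xi).$$
The conditional covariance equals $A_{ij}$ for $i,j\ge2$. It equals $\xi^2A_{1j}$ for $i=1<j$, and it vanishes for $i=j=1$. The lemma therefore follows once $\int|\Delta_q|\,\nu(dq)=o(\varepsilon)$ is shown.

Let $\bar q<\varepsilon^8$. As $T$ is centered, Hölder's inequality bounds the first term of $\Delta_q$ by $K\bar q^{7/8}\le K\varepsilon\bar q^{3/4}$. The second term obeys the latter bound too. By (3), these $q$ contribute $o(\varepsilon)$.

Let $\bar q\ge\varepsilon^8$ and put $l:=\ln(1/\varepsilon)$. Then $|\xi|\le4\sqrt l$ and $\phi(\xi)\ge\varepsilon^8/\sqrt{2\pi}$. Write $Z=(Z_1,Z_\perp)$. The complement of the set $\{|Z_1|\le l,\ |Z_\perp|\le l\}$ has probability smaller than every power of $\varepsilon$, so its contributions are absorbed in the error terms below.

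Inside this set $0\le B\le l^2$, which gives $|s_q-\xi|\le2\varepsilon l^2$. There $Y$ increases with $Z_1$, and $Y\le s_q$ is equivalent to
$$Z_1\le s_q-\varepsilon B(\xi,Z_\perp)+O(\varepsilon^2l^3).$$
Between $\xi$ and this bound, the normal density equals $\phi(\xi)(1+O(\varepsilon l^3))$. Integrating over $Z_1$ first yields
$$\mathrm E\big[T(\mathbf 1_{Y\le s_q}-\mathbf 1_{Z_1\le\xi})\big]=\phi(\xi)\Big(\mathrm E\big[T(s_q-\xi-\varepsilon B)\mid Z_1=\xi\big]+O(\varepsilon^2l^K)\Big).$$
The same formula holds with $T$ replaced by 1, and then the left-hand side vanishes. Hence $s_q-\xi=\varepsilon\,\mathrm E[B\mid Z_1=\xi]+O(\varepsilon^2l^K)$. Substituting back gives $|\Delta_q|\le K\varepsilon^{3/2}\phi(\xi)$. These $q$ contribute at most $K\alpha_0\varepsilon^{3/2}$, and all bounds are uniform in $A$. □
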